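# A Preconditioner of Nearly Linear Cost for Unstabilized Discretizations of Coercive Convection-Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a mesh that resolves the boundary layers of a singularly perturbed convection-diffusion problem, the plain Galerkin method and central differences can be much more accurate than simple upwinding. A principal obstacle to their use is the solution of their linear systems. The matrices are not M-matrices, and they carry almost undamped grid waves, some of which travel against the flow.

We prove that such systems can be solved at nearly linear cost, uniformly in the perturbation parameter. The result covers central differences, multilinear finite elements, and tensor-product spline Galerkin methods of any fixed degree, on Shishkin-type meshes of the unit cube in any fixed dimension $d$. We assume that the convection field is $C^{1,1}$ and that the discrete problem is uniformly coercive in the energy norm. The flow may recirculate or stagnate. With $O(N^d)$ unknowns, the algebraic error in the energy norm is reduced by a factor $\delta$ in $O(N^d(\log N)^C\log(2/\delta))$ operations of exact arithmetic, including setup, for every $\varepsilon\in(0,1]$. We also give a central-difference example for which any preconditioner that passes information only downstream needs at least order $N$ Krylov iterations.

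**Key words.** singular perturbation, Galerkin method, central differences, layer-adapted meshes, preconditioning, wave packets

**AMS subject classifications.** 65F08, 65N22, 65N30, 65N55

## 1. Introduction

This paper concerns the cost of solving the linear systems obtained when

$$-\varepsilon\Delta u-\boldsymbol c\cdot\nabla u+ru=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

is discretized without stabilization. The parameter $\varepsilon\in(0,1]$ may be arbitrarily small. The solution then has thin boundary layers, which we suppose to be treated by a tensor-product layer-adapted mesh [15] with $O(N)$ cells in each direction.

On such meshes, accuracy does not always require stabilization. For two-dimensional problems with exponential layers, the bilinear Galerkin method is almost second-order accurate in $L^2$, under the usual regularity assumptions [14, 23]. Simple upwinding is at best of first order. However, Linß and Stynes [16] observed that the unstabilized systems are much harder to solve iteratively, and this has remained a standard argument for stabilization.

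Work on solvers has accordingly concentrated on stabilized schemes. Multigrid methods on Shishkin meshes were studied experimentally in [10] for upwinding and in [21] for streamline diffusion. Olshanskii and Reusken [18] proved robust multigrid convergence for a stabilized model problem with grid-aligned flow. Upwind matrices are also within reach of the nearly linear-time solvers for directed Laplacians [3], which depend on the sign pattern of the matrix.

Our starting point is the boundary-layer preconditioner of MacLachlan, Madden and Nhan [17]. It treats each region of the mesh according to the number of directions in which that region is refined, using downstream Gauss-Seidel in the interior, line solves along the edges, and multigrid in the corner. For the two-dimensional upwind scheme with exact corner solves, they bound the convergence factor by $C\varepsilon N^2/(1+C\varepsilon N^2)$. They propose finite elements and three-dimensional problems as topics for further study.

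Much less is known without stabilization. Echeverría, Liesen, Szyld and Tichý [7] analysed a Schwarz method for central differences in one dimension. The two-dimensional analysis in [8] rests on block diagonal dominance and exact subdomain solves. Separable coefficients allow matrix-equation methods [19]. For general flows with $d\ge2$, classical nested dissection [11] takes order $N^{3(d-1)}$ operations. To our knowledge, no $\varepsilon$-uniform, nearly linear bound has been published for an unstabilized scheme on a layer-adapted mesh with a nonseparable flow.

We prove such a bound in Theorem 5.1. If $\boldsymbol c\in C^{1,1}$ and the scheme is uniformly coercive, then the algebraic error in the energy norm can be halved in $O(N^d(\log N)^C)$ operations. This holds for the meshes and schemes of Section 2, with no relation between $\varepsilon$ and $N$ and no condition on the direction of the flow.

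The construction has two parts. The first is a boundary-layer preconditioner, in which only $O(\log N)$ modes across each layer remain coupled to the interior. All other modes lead to problems of lower dimension. The second part replaces the downstream sweep. We write the inverse as an integral over a pseudo-time interval of length about $N$, and traverse that interval in a few large steps, using wave packets.

Several ingredients have precedents. The multilevel splitting is of the type used in [2, 12]. Concentration of propagators in wave-packet frames goes back to Córdoba and Fefferman [5]; see [4] for Gabor frames and [13] for evolutions with damping. Smoothing $C^{1,1}$ coefficients at the square root of the wavelength is an idea of Smith [22]. Repeated squaring of a compressed propagator was used by Engquist, Osher and Zhong [9] and by Demanet and Ying [6]. Our recursion near the boundary follows the one given by Ahmad et al. [1] for constant stencils. We prove all the versions that we need.

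**Outline.** Section 2 describes the meshes and schemes, and shows why downstream sweeps fail. In Section 3, we construct an idealized preconditioner, bound its convergence factor, and find its block structure. Section 4 gives a fast solver for the blocks. The main theorem follows in Section 5, and conclusions in Section 6.

## 2. The discrete problem

Fix a dimension $d\ge1$, a degree $p\ge1$ and a constant $C_0\ge1$. We assume that $\|\boldsymbol c\|_{C^{1,1}(\bar\Omega)}\le C_0$ and $|r|\le C_0$. Let $N\ge16$ be a power of two, and put $\ell=\log_2N$. Throughout, $C$ denotes a positive constant that depends only on $d$, $p$ and $C_0$.

### 2.1. Layer-adapted meshes

In direction $k$, we divide $[0,1]$ into an *interior interval* $I_k$, of length at least $1/2$, and at most two *layers*, one at each end. The interval $I_k$ has $N$ equal cells. A layer of width $\tau$ has at most $N$ cells, each of width at least $\tau N^{-C_0}$, and neighbouring cells within a layer have widths whose ratio is at most $C_0$. If the layer adjoins the face $\mathcal F$ of $\Omega$, we require that

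$$\tau\Big(\tau+\max_{\mathcal F}|c_k|\Big)\le C_0\,\varepsilon\ell^2.\tag{2.1}$$

The mesh on $\Omega$ is the tensor product of these meshes, and $\Omega_I=I_1\times\dots\times I_d$.

Condition (2.1) allows exponential layers, with $\tau=O(\varepsilon\ln N)$. On faces where $c_k=0$, it also allows parabolic layers, with $\tau=O(\sqrt\varepsilon\ln N)$. Thus both kinds of Shishkin mesh in [17] are included, as are graded meshes of Bakhvalov-Shishkin type. Since $\boldsymbol c$ is Lipschitz, (2.1) gives

$$\tau\le C\ell\sqrt\varepsilon,\qquad\text{and}\qquad \tau|c_k(x)|\le C\varepsilon\ell^2\ \text{ whenever $x_k$ lies in the layer.}\tag{2.2}$$

### 2.2. Discretization

Let $V_k$ consist of the continuous piecewise polynomials of degree $p$ that vanish at $0$ and $1$ and are $C^{p-1}$ within $I_k$ and within each layer. Put $V=V_1\otimes\dots\otimes V_d$. For $p=1$ this is the usual multilinear finite-element space.

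We write $(\cdot,\cdot)$ for the $L^2$ inner product. When $p=1$, it may instead denote the cellwise tensor-product trapezoidal rule. In both cases, the associated norm $\|\cdot\|$ is uniformly equivalent to the $L^2$ norm on cellwise polynomials of degree $p$ in each variable. Derivatives are always taken cellwise. Define

$$A(u,v)=\varepsilon(\nabla u,\nabla v)-(\boldsymbol c\cdot\nabla u,v)+(ru,v),\qquad \|v\|_\varepsilon^2=\varepsilon\|\nabla v\|^2+\|v\|^2.$$

We use the same letter for a bilinear form and its matrix, so the system to be solved is $Au_N=f_N$. Exact integration gives the Galerkin method. The trapezoidal rule gives, up to row scaling, the standard central-difference scheme.

Our remaining assumption is coercivity:

$$A(v,v)\ge C_0^{-1}\|v\|_\varepsilon^2\qquad\text{for all }v\in V.\tag{2.3}$$

For the Galerkin method, this follows from the customary condition $r+\frac12\nabla\cdot\boldsymbol c\ge C_0^{-1}$. For central differences, $r-\frac12\sum_k\|\partial_kc_k\|_\infty\ge C_0^{-1}$ suffices. To see this, let $y$ and $z$ be linear on a one-dimensional cell, and denote end values by subscripts $\pm$. The trapezoidal rule for $c(y'z+yz')$ equals

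$$c_+y_+z_+-c_-y_-z_--\tfrac12(c_+-c_-)(y_-z_++y_+z_-),$$

and the first two terms telescope along mesh lines.

This identity, or integration by parts in the Galerkin case, also gives the following estimate. Let $D$ be the slab between two mesh planes normal to direction $k$, and let $\Sigma$ be the union of those planes. If the cellwise polynomials $y,z$ are continuous in $x_k$ on $D$, then

$$|(c_k\partial_ky,z)_D+(c_k\partial_kz,y)_D|\le C\|y\|\|z\|+\|c_ky\|_\Sigma\|z\|_\Sigma,\tag{2.4}$$

with traces taken from within $D$.

In cost estimates, the entries of $A$ and $f_N$ are given. An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $\boldsymbol c$ or of an elementary function.

### 2.3. Failure of downstream sweeps

Take $\boldsymbol c=(1,0,\dots,0)$, so that transport is towards $x_1=0$. Call a preconditioner *one-way* if, for every $\zeta\ge1/2$, applying it to a vector that vanishes for $x_1>\zeta$ produces another such vector. The construction of [17] has this property.

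**Proposition 2.1.** *Consider central differences with this field, $r=1$, $\varepsilon\le N^{-2}$, and no layer at $x_1=1$. There is a right-hand side for which every Krylov method with a one-way preconditioner and zero initial guess has error at least $C^{-1}\|u_N\|_\varepsilon$, in the energy norm, after $N/4$ steps.*

*Proof.* Let $h$ be the meshwidth in $I_1$. Let $\psi$ be an eigenvector of the negative discrete Laplacian in the other variables, for its smallest eigenvalue $\lambda$. (If $d=1$, take $\psi=1$ and $\lambda=0$.) Testing with the interpolant of $\prod_{k>1}x_k(1-x_k)$ shows that $\lambda\le C$. The values $y_i\psi$ on the planes $x_1=1-ih$ satisfy the homogeneous scheme if

$$(1-2\varepsilon/h)y_{i+1}+\big(4\varepsilon/h+2h(1+\varepsilon\lambda)\big)y_i-(1+2\varepsilon/h)y_{i-1}=0.$$

The transfer matrix of this recurrence and its inverse are both within $Ch$ of a permutation matrix. With $y_0=0$ and $y_1=1$, it follows that $C^{-1}\le y_i^2+y_{i+1}^2\le C$ for $i\le N/2$.

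Let $u_N=y_i\psi$ for $i\le N/2$, and $u_N=0$ elsewhere. Then $f_N=Au_N$ vanishes for $i<N/2$. A product with $A$ extends the support upstream by at most one plane, and the preconditioner does not extend it upstream. The first $N/4$ iterates therefore vanish for $i<N/4$, so their errors are at least $C^{-1}\|u_N\|$. Finally, $\|u_N\|_\varepsilon\le C\|u_N\|$, because $\varepsilon\le4h^2$. ∎

## 3. The preconditioner

Let $n$ be the largest power of two with $n\le\min\{N,1/\varepsilon\}$. Then

$$\varepsilon n\le1,\qquad\text{and either } n=N\ \text{ or }\ 1/n<2\varepsilon.\tag{3.1}$$

The *coarse mesh* on $I_k$ has $n$ equal cells. On shorter scales, diffusion dominates convection.

### 3.1. A one-dimensional splitting

Fix a direction $k$. Let $J$ be $I_k$ or one of the layers. Choose nested sets $\mathcal T_0\subset\mathcal T_1\subset\cdots$ of mesh points in $J$, where $\mathcal T_0$ consists of the two ends, and $\mathcal T_\nu$ is maximal subject to having spacing at least $\delta_\nu=2^{-\nu}|J|$. We stop when all mesh points are included, which takes at most $C\ell$ steps. On $I_k$, these are the uniform dyadic meshes.

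Let $X_\nu(J)$ be the space of $C^{p-1}$ splines of degree $p$ on $\mathcal T_\nu$, extended by zero. If $J$ is a layer, we require them to vanish at its outer end. We impose no condition at the ends of $I_k$. Let $X^c$ be the space belonging to the coarse mesh on $I_k$.

The *detail spaces* are the orthogonal complements $W=X_\nu(J)\ominus X_{\nu-1}(J)$. In a layer we take all $\nu\ge0$, with $X_{-1}=\{0\}$. In $I_k$ we take only those $\nu$ with $n<2^\nu\le N$. Put $\lambda_W=1/\delta_\nu$. There are at most $C\ell$ detail spaces, and $V_k$ is contained in the orthogonal sum

$$\mathcal X_k=X^c\oplus\bigoplus_WW.$$

Let $P_c$ and $P_W$ be the orthogonal projections onto the summands. Each can be applied in $O(N\ell)$ operations, by knot insertion and banded solves. Let $Q_k$ be the orthogonal projection that acts as $P_c$ on $I_k$ and as the identity on the layers. Define

$$M_k(u,v)=(u,v),\qquad K_k(u,v)=((P_cu)',(P_cv)')+\sum_W\lambda_W^2(P_Wu,P_Wv).$$

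**Lemma 3.1.** *For $v\in\mathcal X_k$,*

$$(C\ell)^{-1}\|v'\|^2\le K_k(v,v)\le C\ell\|v'\|^2,\tag{3.2}$$

$$\|v-Q_kv\|\le Cn^{-1}\|v'\|,\qquad\|(Q_kv)'\|\le C\|v'\|,\qquad\|(Q_kv)'\|_{I_k}\le Cn\|v\|.\tag{3.3}$$

*Proof.* We use a standard fact about splines on arbitrary knots [20]. There is a projector $\Pi_\nu$ onto the splines on $\mathcal T_\nu$ that preserves end values and satisfies $\max_T|\Pi_\nu v|\le C\max_{\tilde T}|v|$. Here $T$ is any cell of $\mathcal T_\nu$, and $\tilde T$ is its union with up to $p$ neighbours on each side. Subtracting a constant from $v$ gives

$$\|v-\Pi_\nu v\|_T\le C|\tilde T|\,\|v'\|_{\tilde T}.$$

The left side vanishes unless $\tilde T$ contains a mesh point omitted from $\mathcal T_\nu$.

Consider a cell of $\mathcal T_\nu$ that contains omitted points. By maximality, each lies within $\delta_\nu$ of an end of that cell. Hence the cell contains at most one original cell longer than $\delta_\nu$, and that one adjoins a cell shorter than $\delta_\nu$. Its length is thus at most $(2+C_0)\delta_\nu$. The bound on neighbouring widths now gives $|\tilde T|\le C\delta_\nu$ whenever $\tilde T$ contains an omitted point. Therefore

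$$\|v-\Pi_\nu v\|_J\le C\delta_\nu\|v'\|_J.$$

This proves the first bound in (3.3). It also gives $\lambda_W\|P_Wv\|\le C\|v'\|$, where for $\nu=0$ we use the Poincaré inequality in the layer. The third bound in (3.3) is an inverse inequality. On the uniform coarse mesh, subtracting local constants shows that $\|(\Pi_\nu v)'\|\le C\|v'\|$. Applying the inverse inequality to $P_cv-\Pi_\nu v$ then gives the second bound.

Each of the $C\ell$ terms in $K_k(v,v)$ is now bounded by $C\|v'\|^2$. Conversely, inverse inequalities give $\|v'\|\le\|(P_cv)'\|+C\sum_W\lambda_W\|P_Wv\|$, and the Cauchy-Schwarz inequality completes the proof of (3.2). ∎

### 3.2. Preconditioner construction

We replace the energy inner product by

$$S=\bigotimes_kM_k+\varepsilon\sum_kK_k\otimes\bigotimes_{i\ne k}M_i.$$

By (3.2), its norm satisfies

$$(C\ell)^{-1}\|v\|_\varepsilon^2\le\|v\|_S^2\le C\ell\|v\|_\varepsilon^2.\tag{3.4}$$

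Next, we smooth the convection field. It is convenient to use *lattice coordinates* $y$, which map $\Omega_I$ affinely onto $[0,n]^d$.

**Lemma 3.2.** *There is a real trigonometric polynomial $\hat{\boldsymbol c}(y)$, of period $4n$ in each variable, such that $|\hat{\boldsymbol c}-\boldsymbol c|\le C/n$ on $[0,n]^d$ and*

$$|\partial^\alpha\hat{\boldsymbol c}(y)|\le Cn^{-|\alpha|}\qquad\text{for }|\alpha|\le2,\quad y\in\mathbb C^d,\quad|\operatorname{Im}y|_\infty\le\sqrt n.\tag{3.5}$$

*Its values on $\frac12\mathbb Z^d$ can be computed in $C\ell n^d$ operations.*

*Proof.* Extend $\boldsymbol c$, by higher-order reflection and a cutoff, to a $4n$-periodic function that satisfies (3.5) for almost all real $y$. Use its integer samples as coefficients of centred tensor-product cubic B-splines. The resulting function differs from the extension by at most $C/n$. It satisfies the same derivative bounds, since its derivatives are averages of differences of the samples.

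Now convolve with $n^{-d/2}\prod_k\kappa(y_k/\sqrt n)$, where $\kappa(t)=\frac3{2\pi}(\sin t/t)^4$. This kernel is even, has integral one, and has second moments of size $O(n)$. The convolution therefore changes the function by at most $Cn\cdot n^{-2}$. Since $\int|\kappa(t+\mathrm it')|\,dt\le C$ for $|t'|\le1$, we obtain (3.5).

The Fourier transform of $\kappa$ is an explicit, compactly supported piecewise cubic. Thus $\hat{\boldsymbol c}$ is a trigonometric polynomial, and its coefficients and values are found by fast Fourier transforms (FFTs). ∎

Partition $\Omega$ into boxes, each of whose sides is either a coarse cell or a whole layer. On each box, let $\bar{\boldsymbol c}$ be the value of $\hat{\boldsymbol c}$ at the point of $\Omega_I$ nearest to the centre of the box. By (2.2),

$$|\boldsymbol c-\bar{\boldsymbol c}|\le C(\ell\sqrt\varepsilon+1/n).\tag{3.6}$$

Let $Q=\bigotimes_kQ_k$ and $D_k=\{x\in\Omega:x_k\in I_k\}$. The skew part of $A$ is

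$$B(u,v)=\tfrac12\big[(\boldsymbol c\cdot\nabla v,u)-(\boldsymbol c\cdot\nabla u,v)\big],$$

and we replace it by

$$\hat B(u,v)=\tfrac12\sum_k\big[(\bar c_k\partial_kQv,Qu)_{D_k}-(\bar c_k\partial_kQu,Qv)_{D_k}\big].\tag{3.7}$$

Thus convection across a layer is dropped, while convection along it is retained. By (3.3),

$$|\hat B(u,v)|\le Cn\|u\|\|v\|.\tag{3.8}$$

The idealized preconditioner is

$$\hat A=\sigma S+\hat B,$$

with a parameter $\sigma\ge1$ to be chosen.

### 3.3. Theory

The form $B$ need not be uniformly bounded in the energy norm. The next lemma shows that, up to logarithms, $\hat B$ contains all of its large part.

**Lemma 3.3.** *For $u,v\in V$, we have $|B(u,v)-\hat B(u,v)|\le C\ell^2\|u\|_\varepsilon\|v\|_\varepsilon$.*

*Proof.* Put $B_k(y,z)=\frac12[(c_k\partial_kz,y)_{D_k}-(c_k\partial_ky,z)_{D_k}]$. We pass from $B$ to $\hat B$ in three steps.

First, $B-\sum_kB_k$ consists of terms in direction $k$ over slabs where $x_k$ lies in a layer. On such a slab, $\|v\|\le C\tau\|\partial_kv\|$, and likewise for $u$. By (2.2), each term is at most $C\ell^2\varepsilon\|\nabla u\|\|\nabla v\|$.

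Second, we insert $Q$. If $n=N$, then $Q$ is the identity. Otherwise $1/n<2\varepsilon$. Let $z=u-Qu$, and let $\Sigma$ consist of the two planes bounding $D_k$. Then (3.3) and the trace inequality give

$$\|z\|\le C\varepsilon\|\nabla u\|,\qquad\|z\|_\Sigma^2\le C\big(n\|z\|^2+n^{-1}\|\partial_kz\|^2\big)\le Cn^{-1}\|\nabla u\|^2\le C\|u\|_\varepsilon^2.$$

Each plane of $\Sigma$ either lies on $\partial\Omega$ or bounds a layer. Integrating $\partial_kv$ across that layer and using (2.2), we get $\|c_kv\|_\Sigma\le C\ell\|v\|_\varepsilon$. The trace estimate for $v-Qv$ extends this bound to $c_kQv$. For $y=v$ or $y=Qv$, (2.4) now gives

$$|B_k(z,y)|\le C\|z\|(\|\partial_ky\|+\|y\|)+\|z\|_\Sigma\|c_ky\|_\Sigma\le C\ell\|u\|_\varepsilon\|v\|_\varepsilon.$$

This estimate, and the one with $u$ and $v$ exchanged, bound both terms on the right of

$$B_k(u,v)-B_k(Qu,Qv)=B_k(u-Qu,v)-B_k(v-Qv,Qu).$$

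Third, we replace $c_k$ by $\bar c_k$. By (3.3),

$$(\ell\sqrt\varepsilon+1/n)\|\partial_kQu\|_{D_k}\le C\ell\sqrt\varepsilon\|\nabla u\|+C\|u\|\le C\ell\|u\|_\varepsilon,$$

and similarly for $v$. By (3.6), the change is at most $C\ell\|u\|_\varepsilon\|v\|_\varepsilon$. ∎

**Theorem 3.4.** *Under the assumptions of Sections 2.1 and 2.2, including (2.3), there is a choice $\sigma=C\ell^7$ for which*

$$\|I-\hat A^{-1}A\|_S\le1-\frac1{C\ell^8}\qquad\text{for all }\varepsilon\in(0,1].$$

*Proof.* Applying (2.4) with $D=\Omega$ gives $|(A-B)(u,v)|\le C\|u\|_\varepsilon\|v\|_\varepsilon$. Let $E=S^{-1/2}(A-\hat B)S^{-1/2}$. Since $\hat B$ is skew, Lemma 3.3, (2.3) and (3.4) give a constant $C_1\ge1$ such that, in the Euclidean norm,

$$v^TEv\ge(C_1\ell)^{-1}|v|^2,\qquad\|E\|\le C_1\ell^3.$$

Skewness also gives $\|S^{1/2}\hat A^{-1}S^{1/2}\|\le1/\sigma$. Because $I-\hat A^{-1}A=\hat A^{-1}S^{1/2}(\sigma I-E)S^{1/2}$, we obtain

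$$\|I-\hat A^{-1}A\|_S^2\le\|I-E/\sigma\|^2\le1-\frac2{C_1\ell\sigma}+\frac{C_1^2\ell^6}{\sigma^2}.$$

For $\sigma=C_1^3\ell^7$, the right side equals $1-C_1^{-4}\ell^{-8}$. ∎

### 3.4. Block structure

For a detail space $W$ in direction $k$, let $Z_W$ consist of those members whose one-sided values at the ends of $I_k$ vanish. Then $Z_W\subset V_k$, and $Z_W$ has codimension at most two in $W$. Let $Y_k$ be the orthogonal complement of all the $Z_W$ in $V_k$. Taking tensor products of the decompositions

$$V_k=Y_k\oplus\bigoplus_WZ_W\tag{3.9}$$

splits $V$ into at most $C\ell^d$ summands. These play the role of the interior, edge and corner regions in [17].

**Lemma 3.5.** *Both $S$ and $\hat B$ are block diagonal for this splitting. Consider a summand with $d'$ factors of type $Y$, and let $M_Z$ be the mass form on its other factors. On this summand, $S=M_Z\otimes S'$ and $\hat B=M_Z\otimes\hat B'$, where*

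$$S'=\gamma\bigotimes_kM_k+\varepsilon\sum_kK_k\otimes\bigotimes_{i\ne k}M_i,\qquad\gamma=1+\varepsilon\sum_W\lambda_W^2.$$

*Here $i,k$ run over the $Y$ factors and $W$ over the others. If some $W$ belongs to an interior interval, then $\hat B'=0$. Otherwise, $\hat B'$ is the $d'$-dimensional form (3.7), with $\hat{\boldsymbol c}$ restricted to the corresponding face of $\Omega_I$.*

*Proof.* For $z\in Z_W$ and $v\in V_k$, we have $K_k(z,v)=\lambda_W^2(z,v)$. Thus (3.9) is orthogonal for both $M_k$ and $K_k$, which proves the statements about $S$.

Let $u=z\otimes\tilde u$ and $v=y\otimes\tilde v$, with $z\in Z_W$ and $y\in V_k$. If $W$ belongs to $I_k$, then $Qu=0$. If $W$ belongs to a layer, then $Q_kz=z$, and the $k$th term of (3.7) vanishes. Since $\bar{\boldsymbol c}$ does not depend on $x_k$ within that layer, the other terms equal $(z,y)$ times the corresponding form in $\tilde u,\tilde v$. Applying this in each $Z$ direction, and using skew-symmetry, proves the statements about $\hat B$. ∎

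It remains to invert $\hat A'=\sigma S'+\hat B'$. This is a scalar if $d'=0$. Otherwise, we scale it to obtain a slowly varying stencil, modified only near the boundary of a cube.

**Lemma 3.6.** *Let $d'\ge1$. In a suitable basis, there are a block-diagonal matrix $R$ and a constant $C_2$ such that $S'\le CR^TR$, and $L=(C_2\sigma)^{-1}R^{-T}\hat A'R^{-1}$ has the following properties.*

**(L1)** *In the Euclidean norm, $\|L\|\le1$ and $v^TLv\ge|v|^2/(Cn)$. Each row and column has at most $C\ell^{d}$ nonzero entries.*

**(L2)** *Each index has an integer depth, and $L$ couples only indices whose depths differ by at most one. At most $C\ell^dn^{d'-1}$ indices have depth zero. The others are the points $j\in\{1,\dots,n-p\}^{d'}$, with depth $\lceil p^{-1}\min_k\min\{j_k,n-p+1-j_k\}\rceil$.*

**(L3)** *The rows of depth at least two agree with those of an operator $L_0$ on $\mathbb T=(\mathbb Z/4n\mathbb Z)^{d'}$, with $\|L_0\|\le1$, of the form*

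$$(L_0v)(j)=\sum_{|s|_\infty\le p}\big(q_s+\beta_s(j+s/2)\big)v(j+s).$$

*Here $q_s=q_{-s}$ are real constants bounded by $C$, and $q(\xi)=\sum_sq_se^{\mathrm is\cdot\xi}\ge0$. The $\beta_s=-\beta_{-s}$ are real $4n$-periodic trigonometric polynomials that satisfy (3.5).*

*The bases, $R$, $L$ and $L_0$ can be computed in $C\ell^C(N+n^{d'})$ operations.*

*Proof.* The B-spline basis of $X^c$ contains the translates $\varphi_j$, $1\le j\le n-p$, with supports $[j-1,j+p]$ in lattice coordinates. These lie in $Y_k$. There are at most $2p$ other B-splines, each supported within $p$ cells of an end of $I_k$. Let $Y_k^\partial$ consist of the $v\in Y_k$ for which $P_cv$ involves only these others. Then $Y_k=\operatorname{span}\{\varphi_j\}\oplus Y_k^\partial$.

A function $v\in V_k$ lies in $Y_k$ exactly when $P_Wv\in W\ominus Z_W$ for every $W$. Hence $\dim Y_k^\partial\le C\ell$. The space $W\ominus Z_W$ is spanned by the representers in $W$ of at most two end values. Computing these, and imposing the two conditions at the ends of $I_k$ that define $V_k$, gives a basis of $Y_k^\partial$. This basis and all the one-dimensional integrals cost $C\ell^CN$ operations.

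Let $\mathbf v$ be the vector of B-spline coefficients of $P_cv$. Define symmetric forms by

$$\tilde M_k(v,v)=n^{-1}|\mathbf v|^2+\sum_W\|P_Wv\|^2,\qquad\tilde K_k(v,v)=\sum_W\lambda_W^2\|P_Wv\|^2,$$

$$G=(n+\gamma)\bigotimes_k\tilde M_k+\varepsilon\sum_k\tilde K_k\otimes\bigotimes_{i\ne k}\tilde M_i.$$

Stability of the B-spline basis makes $\tilde M_k$ uniformly equivalent to $M_k$. Also, $\tilde K_k\le K_k\le\tilde K_k+Cn^2\tilde M_k$. Since $\varepsilon n^2\le n$ and $\gamma\ge1$, these bounds and (3.8) give

$$(Cn)^{-1}G\le S'\le CG,\qquad|\hat B'(u,v)|\le C\|u\|_G\|v\|_G.$$

The matrix $G$ is block diagonal, with blocks of order at most $C\ell^d$. Let $G=R^TR$ be its Cholesky factorization. The norm bounds in (L1) follow for large enough $C_2$.

Give depth zero to every basis function with a factor in some $Y_k^\partial$. Such a factor interacts only with the first $p$ and last $p$ of the $\varphi_j$. The blocks of $R$ mix only indices of depth zero that have the same $\varphi$ factors. This proves (L2) and the sparsity bound.

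On products of the $\varphi_j$, we have $G=(n+\gamma)n^{-d'}I$. There the entries of $S'$ are translation invariant, and of size at most $C(\gamma+\varepsilon n^2)n^{-d'}$. After scaling, they give the $q_s$. Their symbol is nonnegative because they come from a positive semidefinite form on all integer translates of a B-spline.

The entry of $\hat B'$ linking $j$ and $j+s$ is a combination of values of $\hat{\boldsymbol c}$ at the cell centres in the common support. The offsets of these centres from $j+s/2$, and their weights, depend only on $s$. The weights are $O(n^{1-d'})$. Replacing $s$ by $-s$ preserves the offsets and changes the sign of the weights. After scaling, these combinations give the $\beta_s$. Increasing $C_2$ if necessary gives $\|L_0\|\le1$. ∎

## 4. Wave packets for the interior region

In this section, $L$ satisfies (L1)–(L3), we write $d$ for $d'$, and vector and matrix norms are Euclidean unless indicated. Both $e^{-tL}$ and $e^{-tL_0}$ are contractions for $t\ge0$. We shall approximate $L^{-1}=\int_0^\infty e^{-tL}\,dt$.

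Accuracy is controlled by a power of two, $m$, on which the constants $C$ do not depend. A quantity is *negligible* if its size is at most $(mN)^C2^{-m}$. We assume that $m/\ell$ exceeds a sufficiently large constant, so that each negligible bound below is less than one. We write $\widetilde O(x)$ for a quantity bounded by $Cm^Cx$.

### 4.1. Propagation of one packet

We use the window

$$g(z)=\prod_{k=1}^d\left(\frac{\sinh1}{\cosh1+\cosh2z_k}\right)^{1/2}.$$

For $|\operatorname{Im}z|_\infty\le1/2$, the denominators have positive real part, so $g$ is analytic there, with $|g(z)|\le Ce^{-|\operatorname{Re}z|_1}$. The square of the $k$th factor is $\frac12[\tanh(z_k+\frac12)-\tanh(z_k-\frac12)]$. Therefore

$$\sum_{j\in\mathbb Z^d}g(z-j)^2=1.\tag{4.1}$$

Fix a width $w$ with $1\le w\le\sqrt n$. The *packet* $\phi_{x,\xi}$ is the $4n$-periodization of

$$j\mapsto e^{\mathrm i\xi\cdot(j-x)}g((j-x)/w).$$

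The distance between $(x,\xi)$ and $(x',\xi')$ is $|x-x'|_1/w+w|\xi-\xi'|_1$, with differences taken modulo $4n$ and $2\pi$, respectively. Put $H(x,\xi)=\sum_s\beta_s(x)\sin(s\cdot\xi)$. The *ray* from $(x,\xi)$ is the solution of

$$\dot x=\nabla_\xi H,\qquad\dot\xi=-\nabla_xH.$$

Rays are needed only in the analysis.

**Lemma 4.1.** *There is a constant $\eta\in(0,1]$, depending only on $d,p,C_0$, with the following property. If $0\le t\le\eta w^2/m$, then $\langle e^{-tL_0}\phi_{x,\xi},\phi_{x',\xi'}\rangle$ is negligible whenever $(x',\xi')$ is at distance at least $16m$ from $(x(t),\xi(t))$.*

*Proof.* Along the ray, define $\Lambda$ and $\vartheta$ by $\dot\Lambda=q(\xi)$ and $\dot\vartheta=\xi\cdot\dot x-H$, both starting from zero. On $\mathbb Z^d$, consider

$$v(j,t)=e^{\mathrm i\vartheta-\Lambda+\mathrm i\xi(t)\cdot(j-x(t))}a(z,t),\qquad z=(j-x(t))/w.$$

Since $\sum_s\beta_s(x)e^{\mathrm is\cdot\xi}=\mathrm iH$, substitution shows that $(\partial_t+L_0)v$ has the same form, with amplitude $\partial_ta+\mathcal Ra$, where

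$$\begin{aligned}\mathcal Ra={}&-\frac{\mathrm i}w\nabla q(\xi)\cdot\nabla a(z)\\&+\sum_se^{\mathrm is\cdot\xi}\Big\{(q_s+\beta_s(x))\big[a(z+\tfrac sw)-a(z)-\tfrac sw\cdot\nabla a(z)\big]\\&\qquad\qquad+wz\cdot\nabla\beta_s(x)\big[a(z+\tfrac sw)-a(z)\big]\\&\qquad\qquad+\big[\beta_s(x+wz+\tfrac s2)-\beta_s(x)-wz\cdot\nabla\beta_s(x)\big]a(z+\tfrac sw)\Big\}.\end{aligned}$$

We estimate $\mathcal R$ in a scale of analytic norms, as in the abstract Cauchy-Kovalevskaya theorem. For $1/4\le\theta\le1/2$, put

$$[a]_\theta=\sup_{|\operatorname{Im}z|_\infty<\theta}e^{\theta|\operatorname{Re}z|_1}|a(z)|.$$

A bounded real shift changes this norm by at most a constant factor. If $\theta$ is decreased by $\Delta$, then differentiation, or multiplication by $z_k$, costs a factor $C/\Delta$.

By (3.5) and $w^2\le n$, we have $w|\nabla\beta_s|\le C/w$, and the last square bracket in $\mathcal Ra$ is at most $Cw^{-2}(1+|z|^2)$. Also $|\nabla q|^2\le Cq$, because $q$ is nonnegative and has bounded second derivatives. Taylor's formula, with $\Delta=1/(4m)$, therefore gives

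$$[\mathcal Ra]_{\theta-\Delta}\le\rho(t)[a]_\theta,\qquad\rho(t)=C\Big(\frac{m^2}{w^2}+\frac mw\sqrt{q(\xi(t))}\Big).$$

Suppose first that $\Lambda(t)\le m$. By the Cauchy-Schwarz inequality,

$$\Theta(t):=\int_0^t\rho\le C\Big(\frac{m^2t}{w^2}+\frac mw\sqrt{t\Lambda(t)}\Big)\le C(\eta+\sqrt\eta)m\le\frac m8,$$

where the last inequality fixes $\eta$. Define $a_0=g$ and $a_{\nu+1}(t)=-\int_0^t\mathcal Ra_\nu$. Induction gives

$$[a_\nu(t)]_{1/2-\nu\Delta}\le C\,\Theta(t)^\nu/\nu!\qquad(0\le\nu\le m),$$

with $C=[g]_{1/2}$. Take $a=\sum_{\nu<m}a_\nu$. Then $[a]_{1/4}\le Ce^{m/8}$ and $\partial_ta+\mathcal Ra=\mathcal Ra_{m-1}$. Moreover,

$$\int_0^t[\mathcal Ra_{m-1}]_{1/4}\le C(m/8)^m/m!\le C2^{-m}.$$

Periodization commutes with $L_0$. The Euclidean norm of a periodized sequence is at most the sum of the absolute values of the original sequence. Duhamel's formula and contractivity thus show that the periodization of $v(t)$ is within $Cw^d2^{-m}$ of $e^{-tL_0}\phi_{x,\xi}$.

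To bound its inner product with $\phi_{x',\xi'}$, fix $x''\in x'+4n\mathbb Z^d$ and consider

$$y\mapsto a\big((y-x(t))/w,t\big)\,g\big((y-x'')/w\big).$$

Shifting each contour by $w/8$ bounds its Fourier transform at $\zeta$ by

$$Cw^de^{m/8}\exp\big(-|x(t)-x''|_1/(8w)-w|\zeta|_1/8\big).$$

Apply Poisson summation, and sum over $x''$. If $D$ is the distance from $(x(t),\xi(t))$ to $(x',\xi')$, the inner product is at most $Cw^de^{m/8-D/16}$. This is negligible for $D\ge16m$, since $7/8>\ln2$.

Finally, suppose that $\Lambda(t)>m$. Apply the approximation at the earlier time when $\Lambda=m$. At that time, the evolved packet has norm at most $Cw^d(e^{-7m/8}+2^{-m})$. By contractivity, it remains negligible. ∎

### 4.2. The periodic problem

If $n<8m^2/\eta$, then $L$ has order $\widetilde O(1)$, and we invert it by Gaussian elimination. We therefore assume that $n\ge8m^2/\eta$. Let $t_*$ be the largest power of two not exceeding $\eta n/(4m)$. Then $t_*\ge m$.

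We regard a matrix on $\mathbb T$ as acting on the indices of $L$ by keeping its rows and columns of positive depth and padding with zeros. Let $\chi_t$ be the coordinate projection onto indices of depth at most $6t$.

**Lemma 4.2.** *For each power of two $t\in[m,t_*]$, there is a matrix $F_t$ such that $F_t-e^{-tL_0}$ is negligible. It can be set up and applied in $\widetilde O(n^d)$ operations. After setup, $\chi_{4t}F_t\chi_{4t}$ can be applied in $\widetilde O(tn^{d-1})$ operations.*

*Proof.* Let $w$ be the smallest power of two with $\eta w^2\ge mt$. Then $w\le\sqrt n$ and $w\le Ct$. Also, $\mu=4mw$ divides $4n$.

*The frame.* Take centres $x\in w\mathbb Z^d$ modulo $4n$, and frequencies $\xi\in(2\pi/\mu)\mathbb Z^d$ modulo $2\pi$. Truncate each packet, before periodization, to $|j-x|_\infty\le mw$. This changes it negligibly. Let $\Phi$ have these $(16mn)^d$ vectors, multiplied by $\mu^{-d/2}$, as columns.

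Since $2mw<\mu$, summing over $\xi$ shows that $\Phi\Phi^*$ is diagonal. By (4.1), its diagonal entries lie in $[1-Ce^{-m},1]$. For $1\le t'\le t$, put $\Gamma_{t'}=\Phi^*e^{-t'L_0}\Phi$. Then $\|\Gamma_{t'}\|\le1$, and both

$$\Gamma_{2t'}-\Gamma_{t'}^2\qquad\text{and}\qquad\Phi\Gamma_t\Phi^*-e^{-tL_0}$$

are negligible. The matrices have order at most $(mN)^C$, so negligibility of the entries, of the operator norm and of the Frobenius norm are equivalent.

A ball of radius $16m$ contains at most $b=\lceil Cm^{3d}\rceil$ frame indices. By Lemma 4.1, each $\Gamma_{t'}$ is therefore negligibly close to a matrix $\Gamma_{t'}^\circ$ with at most $b$ nonzero entries per column.

*The first step.* In unit time, a ray moves a distance at most $C$. Thus we need only the entries of $\Gamma_1$ between indices at distance at most $16m+C$. Replace $e^{-L_0}$ by its Taylor polynomial of degree $m$, with negligible error. This is a stencil with coefficients $\pi_s(j)$, $|s|_\infty\le pm$, computable in $\widetilde O(n^d)$ operations.

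Write $g_x$ for the truncated window at $x$. The contribution of offset $s$ to an entry is an explicit factor times

$$\sum_j\pi_s(j)\,g_x(j+s)\,g_{x'}(j)\,e^{\mathrm i(\xi-\xi')\cdot j}.$$

For fixed $(x,x',s)$, one FFT of size $\mu^d$ gives this sum for every $\xi-\xi'$. There are $\widetilde O((n/w)^d)$ relevant triples. In $\widetilde O(n^d)$ operations, we obtain a matrix $\tilde\Gamma_1$ with negligible error and $\widetilde O(1)$ entries per column.

*Repeated squaring.* Define $\tilde\Gamma_{2t'}$ by keeping the $b$ entries of largest modulus in each column of $\tilde\Gamma_{t'}^2$. Each step costs $\widetilde O(n^d)$. This truncation is a best approximation, in the Frobenius norm, among matrices with at most $b$ entries per column. Hence $e_{t'}=\|\tilde\Gamma_{t'}-\Gamma_{t'}\|_F$ satisfies

$$e_{2t'}\le2\|\tilde\Gamma_{t'}^2-\Gamma_{2t'}\|_F+\|\Gamma_{2t'}-\Gamma_{2t'}^\circ\|_F\le2(2+e_{t'})e_{t'}+e_*,$$

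where $e_*$ is a negligible bound independent of $t'$. While $e_{t'}\le1$, the amplification factor is at most six. There are at most $\ell$ steps and $6^\ell\le N^3$, so induction shows that $e_t$ is negligible.

*Application.* Set $F_t=\Phi\tilde\Gamma_t\Phi^*$. Applying $\Phi$ or $\Phi^*$ takes one FFT of size $\mu^d$ per window, so $F_t$ costs $\widetilde O(n^d)$. Only $C(t+mw)n^{d-1}/w^d$ windows meet the points of depth between $1$ and $24t$. To apply $\chi_{4t}F_t\chi_{4t}$, we use only those windows and the corresponding columns of $\tilde\Gamma_t$. Since $w\le Ct$, this costs $\widetilde O(tn^{d-1})$. ∎

### 4.3. Recursion near the layers

The matrices $F_t$ do not account for reflection at the boundary or for coupling to the layers. Over a time $t$, however, these effects are essentially confined to a strip of width $O(t)$. Halving the time halves the strip, and so each level of a recursion in time has about the same cost.

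**Lemma 4.3.** *For each power of two $t\in[m,t_*]$, there is a matrix $U_t$, which can be set up and applied in $\widetilde O(n^d)$ operations, such that $U_t-e^{-tL}$ is negligible.*

*Proof.* For a matrix of norm at most one, the Taylor polynomial of degree $6t$ approximates its exponential at time $t$ with error at most

$$\sum_{\nu>6t}t^\nu/\nu!\le\sum_{\nu>6t}(e/6)^\nu\le2^{-6t}.$$

Let $U_m$ be this polynomial for $e^{-mL}$. For $t\ge2m$, define

$$U_t=(I-\chi_t)F_t+\chi_t\big(\chi_{2t}U_{t/2}\chi_{2t}\big)^2.\tag{4.2}$$

By (L2) and (L3), the rows of $L^\nu$ and $L_0^\nu$ agree at every index of depth greater than $\nu$. Comparing Taylor polynomials shows that $(I-\chi_t)(e^{-tL}-F_t)$ is negligible.

Next, approximate $e^{-tL/2}$ by its Taylor polynomial of degree $3t$. By (L2), two such factors, starting from depth at most $6t$, involve only depths at most $12t$. Hence

$$\chi_te^{-tL}-\chi_t\big(\chi_{2t}e^{-tL/2}\chi_{2t}\big)^2$$

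is negligible. It follows that $e_t=\|U_t-e^{-tL}\|$ satisfies $e_t\le(2+e_{t/2})e_{t/2}+e_*$, with $e_*$ negligible and independent of $t$. Induction over the at most $\ell$ levels shows that $e_t$ is negligible.

Let $\mathcal C(t)$ be the cost of applying $\chi_{4t}U_t\chi_{4t}$, storing only entries in the strip. By (L1) and (L2), $\mathcal C(m)=\widetilde O(n^{d-1})$. By (4.2) and Lemma 4.2,

$$\mathcal C(t)\le2\,\mathcal C(t/2)+\widetilde O(tn^{d-1}).$$

Thus $\mathcal C(t)=\widetilde O(tn^{d-1})$. Applying the whole of $U_t$ costs $\widetilde O(n^d)+2\,\mathcal C(t/2)=\widetilde O(n^d)$. Setup consists of at most $\ell$ uses of Lemma 4.2. ∎

**Theorem 4.4.** *Suppose that $L$ satisfies (L1)–(L3). There is a real matrix $X$, which can be set up and applied in $\widetilde O(n^d)$ operations, such that $X-L^{-1}$ is negligible.*

*Proof.* The case of small $n$ was treated above. By (L1), there is a power of two $T\le Cnm$ with $\|e^{-TL}\|\le e^{-m}$. Also $\|L^{-1}\|\le Cn$. Thus $L^{-1}$ differs negligibly from

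$$\int_0^Te^{-tL}\,dt=(I+e^{-TL/2})\cdots(I+e^{-2L})(I+e^{-L})\int_0^1e^{-tL}\,dt.$$

For the last integral, and for times $t<m$, use Taylor polynomials of degree $6m$. For $m\le t\le t_*$, use $U_t$. For $t>t_*$, apply $U_{t_*}$ repeatedly, at most $T/t_*\le Cm^2$ times.

Each factor then has negligible error, norm at most three, and cost $\widetilde O(n^d)$. There are $1+\log_2T$ factors, so the error of their product is negligible. Let $X$ be its real part. ∎

## 5. The complete solver

We can now combine the preconditioner with the solver for its blocks.

**Theorem 5.1.** *Let $\|\boldsymbol c\|_{C^{1,1}}\le C_0$ and $|r|\le C_0$. Let $A$ be the Galerkin or central-difference matrix of Section 2.2, on a mesh as in Section 2.1, and assume the coercivity condition (2.3). There is a linear map $\mathcal P$, which a deterministic algorithm sets up and applies in at most $CN^d(\log N)^C$ operations, such that*

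$$\|v-\mathcal PAv\|_\varepsilon\le\tfrac12\|v\|_\varepsilon\qquad\text{for all }v\in V.$$

*Consequently, for every right-hand side and every $\delta\in(0,1)$, an approximation with $\|\tilde u-u_N\|_\varepsilon\le\delta\|u_N\|_\varepsilon$ can be computed in*

$$CN^d(\log N)^C\log(2/\delta)$$

*operations. The constant $C$ depends only on $d$, $p$ and $C_0$. In particular, it does not depend on $\varepsilon\in(0,1]$.*

*Proof.* In each block of Lemma 3.5 with $d'\ge1$, replace $\hat A'^{-1}$ by $(C_2\sigma)^{-1}R^{-1}XR^{-T}$, where $X$ is given by Theorem 4.4. Invert the scalar blocks exactly. This defines an approximation $\hat X$ to $\hat A^{-1}$. It is linear, because entries are selected by size only during setup.

By Lemma 3.6, $\|S'^{1/2}R^{-1}\|\le C$. Choosing orthonormal bases in the $Z$ factors and using Lemma 3.5, we see that $S^{1/2}(\hat X-\hat A^{-1})S^{1/2}$ is negligible. By (3.8) and the proof of Theorem 3.4,

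$$\|S^{-1/2}AS^{-1/2}\|\le C(n+\ell^3).$$

Hence $\|(\hat X-\hat A^{-1})A\|_S\le(mN)^C2^{-m}$. We can therefore choose $m\le C\ell$ so that this is at most half the gap in Theorem 3.4. Then

$$\|I-\hat XA\|_S\le1-1/(C\ell^8).$$

Let $\mathcal P$ consist of $\lceil C\ell^9\rceil$ steps of the stationary iteration preconditioned by $\hat X$, starting from zero. For a large enough constant, (3.4) gives the stated contraction in the energy norm.

To apply $\hat X$ to a residual, first compute its representer in $V$ with respect to $(\cdot,\cdot)$, and project this onto the $C\ell^d$ summands. These steps act along mesh lines, using banded solves and corrections of rank $O(\ell)$. They cost $\widetilde O(N^d)$, as do the changes of basis in the $Y$ directions.

On each summand, the block acts as the identity in the $Z$ directions, since it is the mass form there. We may thus keep the ordinary B-spline coefficients in those directions. This leaves at most $CN^{d-d'}$ independent problems of dimension $d'$, each costing $\widetilde O(n^{d'})$. Their total cost is $\widetilde O(N^d)$. A product with $A$ costs $CN^d$, and $m\le C\ell$. This proves the cost bound for $\mathcal P$, and iteration with $\mathcal P$ gives the last assertion. ∎

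*Remark 5.2.* Suppose that $d=2$ and that the Galerkin solution is almost second-order accurate in $L^2$, as in [14, 23]. Theorem 5.1 then gives an approximation to the solution of (1.1), with $L^2$ error $\delta$, in $\delta^{-1}$ operations up to logarithmic factors. A first-order scheme needs about $\delta^{-2}$ unknowns for the same accuracy.

*Remark 5.3.* The symmetric part of $A$ enters the proof only through its boundedness and coercivity. Theorem 5.1 therefore remains true with diffusion term $-\varepsilon\nabla\cdot(\mathbf a\nabla u)$, for any bounded, symmetric, uniformly positive definite $\mathbf a(x)$. The constants then also depend on the bounds for $\mathbf a$, but no smoothness of $\mathbf a$ is needed.

*Remark 5.4.* The uniform bound is in the energy norm. If $h_{\min}$ is the smallest meshwidth, then $\|v\|_\infty\le Ch_{\min}^{-d/2}\|v\|_\varepsilon$. A maximum-norm tolerance is therefore met after $O(\log(1/h_{\min}))$ further iterations. On a Shishkin mesh, this number grows logarithmically in $1/\varepsilon$.

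## 6. Conclusions

For uniformly coercive problems with $C^{1,1}$ convection, stabilization is not needed for nearly linear solution cost on tensor-product Shishkin-type meshes. Treating the layers separately, as in [17], remains effective for central differences and for Galerkin methods, in every dimension. The downstream sweep does not carry over, because the discrete waves travel both ways. Following those waves in position and frequency removes both the need for a downstream ordering and any restriction relating $\varepsilon$ to $N$.

The result is a complexity bound in exact arithmetic. The powers of $\log N$ are large, the algorithm has not been implemented, and we make no claim about its speed at practical mesh sizes. Two important cases also lie outside the theorem. Standard $C^0$ elements of degree at least two have matrix-valued interior stencils, so Lemma 4.1 would have to account for several interacting wave branches. Flows with closed streamlines and no reaction term do not satisfy (2.3), and can require much longer pseudo-time intervals.

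## References

1. Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, and Y. Zhu, *Fast stencil computations using fast Fourier transforms*, arXiv:2105.06676, 2021.
2. J. H. Bramble, J. E. Pasciak, and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990).
3. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, in Proc. IEEE FOCS, 2018.
4. E. Cordero, F. Nicola, and L. Rodino, *Sparsity of Gabor representation of Schrödinger propagators*, Appl. Comput. Harmon. Anal., 26 (2009).
5. A. Córdoba and C. Fefferman, *Wave packets and Fourier integral operators*, Comm. Partial Differential Equations, 3 (1978).
6. L. Demanet and L. Ying, *Wave atoms and time upscaling of wave equations*, Numer. Math., 113 (2009).
7. C. Echeverría, J. Liesen, D. B. Szyld, and P. Tichý, *Convergence of the multiplicative Schwarz method for singularly perturbed convection-diffusion problems discretized on a Shishkin mesh*, Electron. Trans. Numer. Anal., 48 (2018).
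8. C. Echeverría, J. Liesen, and P. Tichý, *Analysis of the multiplicative Schwarz method for matrices with a special block structure*, Electron. Trans. Numer. Anal., 54 (2021).
9. B. Engquist, S. Osher, and S. Zhong, *Fast wavelet based algorithms for linear evolution equations*, SIAM J. Sci. Comput., 15 (1994).
10. F. J. Gaspar, C. Clavero, and F. Lisbona, *Some numerical experiments with multigrid methods on Shishkin meshes*, J. Comput. Appl. Math., 138 (2002).
11. A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).
12. M. Griebel and P. Oswald, *Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems*, Adv. Comput. Math., 4 (1995).
13. H. Koch and D. Tataru, *Dispersive estimates for principally normal pseudodifferential operators*, Comm. Pure Appl. Math., 58 (2005).
14. T. Linß, *Uniform superconvergence of a Galerkin finite element method on Shishkin-type meshes*, Numer. Methods Partial Differential Equations, 16 (2000).
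15. T. Linß, *Layer-Adapted Meshes for Reaction-Convection-Diffusion Problems*, Lecture Notes in Math. 1985, Springer, 2010.
16. T. Linß and M. Stynes, *Numerical methods on Shishkin meshes for linear convection-diffusion problems*, Comput. Methods Appl. Mech. Engrg., 190 (2001).
17. S. P. MacLachlan, N. Madden, and T. A. Nhan, *A boundary-layer preconditioner for singularly perturbed convection diffusion*, arXiv:2108.13468, 2021.
18. M. A. Olshanskii and A. Reusken, *Convergence analysis of a multigrid method for a convection-dominated model problem*, SIAM J. Numer. Anal., 42 (2004).
19. D. Palitta and V. Simoncini, *Matrix-equation-based strategies for convection-diffusion equations*, arXiv:1501.02920, 2015.
20. L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.
21. M. Shahid, S. P. MacLachlan, and H. bin Zubair, *Multigrid preconditioning of singularly perturbed convection-diffusion equations*, arXiv:2305.06823, 2023.
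22. H. F. Smith, *A parametrix construction for wave equations with $C^{1,1}$ coefficients*, Ann. Inst. Fourier, 48 (1998).
23. Z. Zhang, *Finite element superconvergence on Shishkin mesh for 2-D convection-diffusion problems*, Math. Comp., 72 (2003).
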